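# Robust Dynamic Coded Distributed Storage with Dropouts Unknown to the User

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal schemes for Robust Dynamic Coded Distributed Storage (RDCDS) let the user tailor each upload to the set of servers that have dropped out. We ask what an update costs if only the servers learn this set. Let $R_r$ be the read threshold, $d\ge1$ the maximum number of dropouts, $X$ the security level, and $M=R_r-d-X+1$. We consider all zero-error schemes, linear or not, with finite alphabets and time-invariant rules. For arbitrary storage capacities, the minimum per-server upload is the value of a linear program whenever at most $d$ servers are storage constrained or $d\ge M-1$. The same holds for $d\ge2$ when the $M+1$ smallest capacities are equal. A single dropout behaves differently. If the $M$ smallest capacities equal $1/K_c$ and $K_c(M-K_c)\ge M$, the minimum is $1/(M-K_c)$, even for non-integer $K_c$. For $M\ge5$, this tradeoff contains an arc of a hyperbola.

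## I. Introduction

RDCDS keeps a message on $N$ servers so that it can be read and updated while some of them are down. Any $R_r$ servers must suffice to recover the message. To add an increment, a user uploads a coded version of it to each available server, and any $X$ of these versions must reveal nothing about it. Servers that drop out keep their old storage. Jia and Jia [2] posed the problem and solved it for equal capacities: a feasible update with $d$ dropouts costs $1/(R_r-d-X)$ of the message size per available server. Zhao, Jia and Jia [1] found the update threshold and the communication costs when only $S$ servers are limited to a $1/K_c$ fraction of the message. The new step in their converse hands the user the entire storage, and concludes that a constrained server need never be sent more than it can hold.

In this work we take knowledge away from the user instead. Both papers assume that the user knows the dropout set before it encodes, and their staircase codes rely on this. A sensor or a mobile client is more likely to transmit once and leave, after which the servers find out who was reached. How much must such a user upload?

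We answer this for finite-state, time-invariant schemes in three regimes. Write $M=R_r-d-X+1$. If at most $d$ servers are constrained, or if $d\ge M-1$, a linear program gives the minimum per-server upload for arbitrary capacities. If $d\ge2$, it also does so when the $M+1$ smallest capacities are equal. If $d=1$, the program can be beaten, and for equal capacities with $K_c(M-K_c)\ge M$ we attain the optimum $1/(M-K_c)$ with a new code. The conclusion of [1] fails in this setting: a constrained server may have to be sent $K_c$ times what it stores.

The closest earlier scheme is ACSA-RW of Jia and Jafar [3]. It assumes an informed user, but its null-shaper can be applied by the servers, and it supplies the building blocks of our linear program. Hierarchical coded gradient aggregation [4]–[6] also has clients that encode without knowing which links will fail. Those works construct schemes for the analogue of $N=R_r$ and $X=0$ with identical servers. The servers' task is a form of share conversion [7].

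Several of our tools adapt known ideas. Passing to a recurrent part of the state space is in the spirit of [8]. Lemma 3 is a polymatroid form of the Yeung–Zhang theorem on multilevel diversity coding [9]. The hyperbolic bound uses the entropic Brascamp–Lieb functional [10] to imitate a Harder–Narasimhan filtration. The new code was suggested by vector bundles on a nodal cubic [11] and by the description of scalars that are sums of projections [12]. Our proofs do not rely on these results.

*Notations:* $[m:n]=\{m,\dots,n\}$, $[n]=[1:n]$ and $a^+=\max(a,0)$. Logarithms and entropies are $q$-ary. A set used as a subscript selects coordinates. The coefficient of $x^k$ in a polynomial $v$ is $[x^k]v$, and a polynomial of negative degree is zero. A polymatroid is a monotone submodular set function that vanishes on $\varnothing$.

## II. Problem Statement

Fix integers $R_r\le N$, $d\ge1$ and $X\ge0$ with $M=R_r-d-X+1\ge2$. The servers have capacities $0\le s_1\le\dots\le s_N\le\infty$. Exactly $S$ of them are finite, and these are rational. The setting of [1] is $s_1=\dots=s_S=1/K_c$.

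At time $t$ the message is $\mathbf W^{(t)}\in\mathbb F_q^L$, and Server $n$ holds $\mathbf S_n^{(t)}$ from a finite alphabet $\Sigma_n$. The initial storage is set up in advance. Reads do not change the storage, so we let each time slot be an update, during which a set $\mathcal D^{(t)}$ of at most $d$ servers drops out. The following must hold for all $t$ and every sequence of dropout sets.

- **$R_r$-recoverability:** Each set of $R_r$ servers has a decoder that returns $\mathbf W^{(t)}$ from their storage with probability one.
- **Storage cost:** $H(\mathbf S_n^{(t)})\le s_nL$ for all $n$.
- **Correctness:** $\mathbf W^{(t+1)}=\mathbf W^{(t)}+\boldsymbol\Delta^{(t)}$.
- **Obliviousness and independence:** The increments and uploads $(\boldsymbol\Delta^{(t)},\mathbf Q^{(t)})$ are independent copies of a finitely supported pair $(\boldsymbol\Delta,(\mathbf Q_n)_{n\in[N]})$, with $\boldsymbol\Delta$ uniform. They are independent of the initial state, and their law does not depend on the dropouts.
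- **$X$-security:** $I(\boldsymbol\Delta;\mathbf Q_{\mathcal X})=0$ whenever $|\mathcal X|=X$.
- **Storage transition:** $\mathbf S_n^{(t+1)}=f_n(\mathbf S_n^{(t)},\mathbf Q_n^{(t)},\mathcal D^{(t)})$ for $n\notin\mathcal D^{(t)}$, and $\mathbf S_n^{(t+1)}=\mathbf S_n^{(t)}$ otherwise.

The alphabets, the decoders and the maps $f_n$ do not depend on $t$. This is how we formalize memoryless operation, and the converse proofs use it.

Somebody has to know the dropout set. Otherwise, sending one upload $N$ times with each server absent once would give the same storage as sending it $N-1$ times with none absent.

The load of Server $n$ is $u_n=H(\mathbf Q_n)/L$. Let $U^*$ be the infimum of $\max_nu_n$ over all $L$ and all schemes, with $U^*=\infty$ if there is no scheme.

## III. Main Results

For $k\ge1$ and $r\ge0$ with $k+r<M$, Section V gives a code that we call *layer* $(k,r)$. It skips the $r$ smallest servers. Each other server stores $1/k$ and has load $1/(M-k-r)$. Putting a fraction $p_{k,r}\ge0$ of the message on each layer leads to

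$$
U_{\rm LP}=\min\sum_{k,r}\frac{p_{k,r}}{M-k-r}\quad\text{subject to}\quad\sum_{k,r}p_{k,r}=1,\qquad\sum_{r<n}\sum_k\frac{p_{k,r}}k\le s_n\quad\forall n\in[N].
$$

We set $U_{\rm LP}=\infty$ if the program is infeasible.

**Theorem 1.** We have $U^*\le U_{\rm LP}$, with equality in each of the following cases:

- (a) $d\ge\min(S,M-1)$, with arbitrary capacities;
- (b) $d\ge2$ and $s_1=\dots=s_{M+1}$.

**Theorem 2.** For every $d\ge1$, every scheme and every set $\mathcal T$ of $M$ servers,

$$
\frac1{\sum_{n\in\mathcal T}s_n}+\frac1{\sum_{n\in\mathcal T}u_n}\le1.\tag{1}
$$

If $d=1$, $s_1=\dots=s_M=1/K_c$ and $K_c(M-K_c)\ge M$, then $U^*=1/(M-K_c)$.

**Remark 1.** In the setting of [1], $U_{\rm LP}$ is the least $u$ such that $(1/K_c,u)$ dominates a convex combination of the points

$$
\Big(\frac1k,\frac1{M-k}\Big),\ k\in[M-1],\qquad\text{and, if }S\le M-2,\qquad\Big(0,\frac1{M-1-S}\Big).
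$$

Theorem 1 shows that this is optimal if $S\le d$, if $2d+X\ge R_r$, or if $S>M$ and $d\ge2$.

Let $K_c\in[2:M-1]$. An informed user then needs only $1/(M-1)$ per server [2], and a single constrained server already makes $U^*$ larger. If $S\ge M$, then (1) and layer $(K_c,0)$ give $U^*=1/(M-K_c)$. At $K_c=M-1$, the constrained servers must on average be sent as much as the whole increment.

**Remark 2.** The converses bound average loads. So in case (a), and in the other solved cases when all $N$ capacities are equal, they also determine the total upload cost of [1] under the worst dropouts:

$$
\min\ \max_{|\mathcal D|=d}\ \sum_{n\notin\mathcal D}u_n=(N-d)U^*.
$$

For the example of [1], where $(N,R_r,K_c,S)=(7,5,6,2)$, take $d=2$ and $X=0$. This cost is then $25/6$, against $7/3$ for an informed user.

**Remark 3.** For $M\ge5$, the condition $K_c(M-K_c)\ge M$ defines an interval containing $[2,M-2]$. On it, $U^*$ is strictly convex in $1/K_c$. Hence the tradeoff for one dropout is not polyhedral, and no finite family of codes attains it by memory sharing. With two or more dropouts and equal capacities, the tradeoff is a polygon.

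**Remark 4.** The hypothesis in (a) cannot simply be dropped. Take $N=R_r=5$, $d=1$, $X=0$, $S=2$ and $K_c=3$, so that $U_{\rm LP}=7/18$. Now put a third of the message on Servers $1,2$ and the rest on Servers $3,4,5$, using the layer with $k=1$ on each group. Every load is $1/3$.

## IV. Converse Proof of Theorems 1 and 2

We need three lemmas. The first replaces an arbitrary scheme by a group action.

**Lemma 1.** Let $0\le e\le d$, let $\mathcal T$ be a set of $M-1+e$ servers, and let $\mathcal F\subseteq\mathcal T$. Every scheme yields

- functions $Q_n$ on $\mathbb F_q^L$ for $n\in\mathcal T$;
- a finite group $G$ of tuples $(g_n)_{n\in\mathcal T}$ of permutations, acting coordinatewise, with a homomorphism $\phi:G\to\mathbb F_q^L$;
- elements $g_\delta^{\mathcal E}\in G$ for $\delta\in\mathbb F_q^L$ and $\mathcal E\subseteq\mathcal T$ with $|\mathcal E|=e$;
- a random $G$-orbit $\mathcal O$ with a map $\psi:\mathcal O\to\mathbb F_q^L$,

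with the following properties.

1. $\phi(g_\delta^{\mathcal E})=\delta$, and $\psi(go)=\psi(o)+\phi(g)$ for $g\in G$ and $o\in\mathcal O$.
2. Component $n$ of $g_\delta^{\mathcal E}$ depends on $\delta$ only through $Q_n(\delta)$, and it is the identity for $n\in\mathcal E$.
3. $\sum_{n\in\mathcal F}H(Q_n(\boldsymbol\Delta))\le L\sum_{n\in\mathcal F}u_n$ for uniform $\boldsymbol\Delta$.
4. $\mathbb E\log|\mathcal O_n|\le s_nL$ for $n\in\mathcal T$, where $\mathcal O_n$ is the projection of $\mathcal O$ to coordinate $n$.

*Proof.* Choose disjoint sets $\mathcal X,\mathcal D_0$ outside $\mathcal T$, of sizes $X$ and $d-e$. Then $\mathcal R=\mathcal T\cup\mathcal X\cup\mathcal D_0$ has $R_r$ elements.

Draw a value $z$ of $\mathbf Q_{\mathcal X}$. For each $\delta$, draw $Q(\delta)$ from the law of $\mathbf Q$ given $(\boldsymbol\Delta,\mathbf Q_{\mathcal X})=(\delta,z)$. If $\boldsymbol\Delta$ is uniform and independent of this table, then by security $(\boldsymbol\Delta,Q(\boldsymbol\Delta))$ has the law of $(\boldsymbol\Delta,\mathbf Q)$. Conditioning does not increase entropy, so some table satisfies property 3. Fix it, and note that $Q_{\mathcal X}(\delta)$ is constant.

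Finite sequences of updates of positive probability act coordinatewise on $\prod_{n\in\mathcal R}\Sigma_n$. The resulting maps form a finite monoid $\mathcal M$. By recoverability, each $m\in\mathcal M$ adds a fixed vector $\phi(m)$ to the decoded message at every reachable state, and $\phi$ is a homomorphism.

Choose $\epsilon\in\mathcal M$ minimizing $\sum_n|\epsilon_n(\Sigma_n)|$. Passing to a power, assume $\epsilon^2=\epsilon$, so that $\phi(\epsilon)=0$. By minimality, $m_n$ is injective on $\Sigma'_n=\epsilon_n(\Sigma_n)$ for every $m\in\mathcal M$. Hence $\epsilon\mathcal M\epsilon$ is a group with identity $\epsilon$ that permutes each $\Sigma_n'$. Let $c$ be its order.

Let $m_\delta^{\mathcal E}$ be the update with upload $Q(\delta)$ and dropout set $\mathcal D_0\cup\mathcal E$. Define

$$
g_\delta^{\mathcal E}=(\epsilon m_0^{\mathcal E}\epsilon)^{c-1}(\epsilon m_\delta^{\mathcal E}\epsilon),
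$$

and let $G$ be generated by these elements. They act trivially on the coordinates in $\mathcal X\cup\mathcal D_0$, which we delete. Properties 1 and 2 hold on every orbit of reachable states in $\prod_n\Sigma'_n$, with $\psi$ the decoder of $\mathcal R$.

It remains to prove property 4. The displayed formula realizes $g_\delta^{\mathcal E}$ with a dropout sequence that does not depend on $\delta$, and $g_0^{\mathcal E}=\epsilon$. Concatenate these sequences over all $\mathcal E$, and repeat the result $|G|$ times. Under the resulting dropout sequence $\omega$, every element of $G$ has positive probability. A run of $\omega$ can therefore be simulated by a coin: with some probability $\eta>0$ it applies a uniform element of $G$, and otherwise it applies an element drawn from another law.

Run $\omega$ a total of $k$ times. Condition on the initial state, on the coins, and on all runs except the first successful one. Just after that run, the state is uniform on an orbit $\mathcal O$, so coordinate $n$ is uniform on $\mathcal O_n$. The later runs are injective on $\Sigma_n'$. Thus

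$$
s_nL\ge\big(1-(1-\eta)^k\big)\,\mathbb E\big[\log|\mathcal O_n|\ \big|\ \text{some run succeeds}\big].
$$

There are finitely many orbits, so a subsequential limit as $k\to\infty$ gives property 4. ∎

By properties 1 and 2, any $M-1$ of the values $Q_n(\delta)$ determine $\delta$. For nonempty $\mathcal A\subseteq\mathcal F$, let $Y_{\mathcal A}$ be the additive group generated by the differences $\delta-\delta'$ such that $Q_n(\delta)\ne Q_n(\delta')$ for at most one $n\in\mathcal A$. Let $\bar u$ be the average of $u_n$ over $\mathcal F$.

**Lemma 2.** If $|\mathcal F|\ge M-1$, there is a probability vector $(\pi_j)_{j\in[M-1]}$ such that

$$
\bar u\ge\sum_j\frac{\pi_j}{M-j},\qquad\operatorname*{avg}_{\mathcal A\subseteq\mathcal F,\ |\mathcal A|=M-j}\log|Y_{\mathcal A}|\ge L(\pi_1+\dots+\pi_j)\quad\forall j\in[M-1].
$$

*Proof.* Write $Q_n=Q_n(\boldsymbol\Delta)$ with $\boldsymbol\Delta$ uniform. Let $h_k$ be the average of $H(Q_{\mathcal A})/L$ over $k$-subsets of $\mathcal F$. This sequence is concave and nondecreasing, with $h_0=0$ and $h_{M-1}=1$. Hence

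$$
h_k=\sum_j\pi_j\min\Big(1,\frac k{M-j}\Big),\qquad0\le k\le M-1,
$$

for a probability vector $\pi$. The first claim follows from $\bar u\ge h_1$.

The coset $V=\boldsymbol\Delta+Y_{\mathcal A}$ is a function of $Q_{\mathcal A\setminus\{i\}}$ for every $i\in\mathcal A$. Therefore

$$
\log|Y_{\mathcal A}|=H(\boldsymbol\Delta\mid V)=H(\boldsymbol\Delta\mid Q_{\mathcal A})+H(Q_{\mathcal A}\mid V)\ge H(\boldsymbol\Delta\mid Q_{\mathcal A})+\sum_{i\in\mathcal A}H(Q_i\mid Q_{\mathcal A\setminus\{i\}}).
$$

Averaged over $|\mathcal A|=k$, the right side is $L\big(1-h_k+k(h_k-h_{k-1})\big)=L\sum_{j\le M-k}\pi_j$. ∎

**Lemma 3.** Let $0\le s_1\le\dots\le s_e<\infty$ and $w_1,\dots,w_e\ge0$. Let $\nu_0,\dots,\nu_e$ be polymatroids on $[e]$ such that $\nu_0(\mathcal C)\le\sum_{n\in\mathcal C}s_n$ for all $\mathcal C$, and $\nu_{j-1}(\mathcal C)=w_j+\nu_j(\mathcal C)$ whenever $|\mathcal C|=j\ge1$. Then there are levels $0=T_0\le\dots\le T_e$ with $T_j\le s_j$ and

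$$
w_j=\sum_{n=1}^j\big[(s_n-T_{j-1})^+-(s_n-T_j)^+\big].\tag{2}
$$

*Proof.* We construct the levels inductively. With $\mathcal I_j=\{n:s_n<T_j\}$, we also maintain

$$
\nu_j(\mathcal C)\le\sum_{n\in\mathcal C}(s_n-T_j)^+\qquad\text{whenever }\mathcal C\supseteq\mathcal I_j\text{ and }|\mathcal C|\ge j.\tag{3}
$$

This holds for $j=0$. Given step $j-1$, we have

$$
w_j\le\nu_{j-1}([j])\le\sum_{n\le j}(s_n-T_{j-1})^+.
$$

By continuity, some $T_j\in[T_{j-1},s_j]$ satisfies (2). Then $\mathcal I_j\subseteq[j-1]$.

Every $n\notin\mathcal I_j$ has the same bracket in (2), namely $T_j-T_{j-1}$. So the brackets sum to $w_j$ over every $j$-set $\mathcal C\supseteq\mathcal I_j$. Subtracting $w_j$ from the bound on $\nu_{j-1}(\mathcal C)$ proves (3) for these sets.

For a larger $\mathcal C$, average (3) over the $j$-sets between $\mathcal I_j$ and $\mathcal C$. Put $\theta=(j-|\mathcal I_j|)/(|\mathcal C|-|\mathcal I_j|)>0$. By submodularity, the left side averages to at least $\theta\nu_j(\mathcal C)$. The right side averages to $\theta\sum_{n\in\mathcal C}(s_n-T_j)^+$. ∎

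We now prove the converse bounds. In the first two proofs, $\mathbf S$ is uniform on $\mathcal O$, $\mathbf W=\psi(\mathbf S)$, and entropies involving $\mathbf S$ are conditioned on $\mathcal O$. Thus $H(\mathbf S_n)\le s_nL$.

*Proof.* **(Lower bound in Theorem 1(a))** Apply Lemma 1 with $e=\min(S,M-1)$ and $\mathcal T=[e]\cup\mathcal F$, where $\mathcal F$ is any set of $M-1$ servers outside $[e]$.

Let $Y_j$ be generated by the differences $\delta-\delta'$ such that $Q_n(\delta)\ne Q_n(\delta')$ for at most $j$ servers $n\in\mathcal F$. Then $0=Y_0\subseteq\dots\subseteq Y_{M-1}=\mathbb F_q^L$. Put $w_j=\log|Y_j/Y_{j-1}|/L$.

If $\mathcal A\subseteq\mathcal F$ and $|\mathcal A|=M-j$, then $Y_{\mathcal A}\subseteq Y_j$. By Lemma 2, the partial sums of $w$ dominate those of $\pi$, and both total $1$. Summation by parts gives

$$
\bar u\ge\sum_j\frac{w_j}{M-j}.\tag{4}
$$

Let $\mathcal C\subseteq[e]$ with $|\mathcal C|=j$, and take a generator $\delta-\delta'$ of $Y_j$. Let $\mathcal E$ consist of $[e]\setminus\mathcal C$ and $j$ servers of $\mathcal F$ that include all those where the two uploads differ. Then $(g_{\delta'}^{\mathcal E})^{-1}g_\delta^{\mathcal E}$ is the identity outside $\mathcal C$. Hence every element of $Y_j$ equals $\phi(g)$ for some $g$ that is the identity outside $\mathcal C$.

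The law of $\mathbf S$ is $G$-invariant. So, given $\mathbf S_{\mathcal T\setminus\mathcal C}$ and the coset $\mathbf W_j=\mathbf W+Y_j$, the message $\mathbf W$ is uniform on that coset. Consequently,

$$
H(\mathbf S_{\mathcal C}\mid\mathbf S_{\mathcal T\setminus\mathcal C},\mathbf W_j)=w_jL+H(\mathbf S_{\mathcal C}\mid\mathbf S_{\mathcal T\setminus\mathcal C},\mathbf W_{j-1}).\tag{5}
$$

For all $\mathcal C\subseteq[e]$, define

$$
\nu_j(\mathcal C)=\sum_{n\in\mathcal C}s_n-\frac1LH(\mathbf S_{\mathcal C}\mid\mathbf S_{\mathcal T\setminus\mathcal C},\mathbf W_j).
$$

Adding $n$ to $\mathcal C$ increases $\nu_j$ by $s_n-H(\mathbf S_n\mid\mathbf S_{\mathcal T\setminus(\mathcal C\cup\{n\})},\mathbf W_j)/L$. This is nonnegative and nonincreasing in $\mathcal C$, so $\nu_j$ is a polymatroid. By (5), Lemma 3 applies and gives levels $T_j$.

With $s_0=0$, set

$$
p_{j-r,r}=(j-r)\cdot\operatorname{length}\big([T_{j-1},T_j]\cap[s_r,s_{r+1}]\big),\qquad0\le r<j\le e.
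$$

By (2), $\sum_rp_{j-r,r}=w_j$. These layers use $\min(s_n,T_e)$ of the capacity of Server $n$. If $e<M-1$, then $e=S$, and for $j>e$ we set $p_{j-S,S}=w_j$. These further layers use no constrained server. All other variables are zero. Thus $p$ is feasible, and its objective value is the right side of (4). Hence $\bar u\ge U_{\rm LP}$.

**(Lower bound in Theorem 1(b))** Apply Lemma 1 with $e=2$, where $\mathcal F=\mathcal T$ consists of $M+1$ servers of capacity $s_1$. Let $\mathcal A\subset\mathcal T$ with $|\mathcal A|=M-j$ and $j\in[M-1]$, and put $\mathcal B=\mathcal T\setminus\mathcal A$. We claim that

$$
\log|Y_{\mathcal A}|\le\sum_{n\in\mathcal B}H(\mathbf S_n\mid\mathbf S_{\mathcal A},\mathbf W)-H(\mathbf S_{\mathcal B}\mid\mathbf S_{\mathcal A},\mathbf W).\tag{6}
$$

It suffices to prove this for a fixed orbit. Fix $o\in\mathcal O$, and let $K_{\mathcal A}$ be the subgroup of $\ker\phi$ that fixes $o_{\mathcal A}$. Given $\mathbf S_{\mathcal A}=o_{\mathcal A}$ and $\mathbf W=\psi(o)$, the state is uniform on $K_{\mathcal A}o$. By transitivity, the sizes of this set and of its projections do not depend on $o$.

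Fix $m\in\mathcal B$. Let $\Gamma$ be the group of all $g\in G$ that fix $o_{\mathcal A\cup\{m\}}$ and whose $n$-th component, for each $n\in\mathcal B\setminus\{m\}$, is the $n$-th component of some element of $K_{\mathcal A}$. Then $\Gamma\supseteq K_{\mathcal A\cup\{m\}}$, so

$$
|\phi(\Gamma)|\cdot|K_{\mathcal A\cup\{m\}}o|\le|\Gamma o|\le\prod_{n\in\mathcal B\setminus\{m\}}|K_{\mathcal A}o_n|.
$$

Taking logarithms and applying the chain rule bounds $\log|\phi(\Gamma)|$ by the right side of (6).

Now suppose that $Q(\delta)$ and $Q(\delta')$ agree on $\mathcal A\setminus\{i\}$, where $i\in\mathcal A$. For $n\in\mathcal B$, put $t^n=(g_{\delta'}^{\{i,n\}})^{-1}g_\delta^{\{i,n\}}$. This element is the identity on $\mathcal A\cup\{n\}$, and $\phi(t^n)=\delta-\delta'$. So $(t^n)^{-1}t^m$ lies in $K_{\mathcal A}$ and has the same $n$-th component as $t^m$. Hence $t^m\in\Gamma$. This gives $Y_{\mathcal A}\subseteq\phi(\Gamma)$ and proves (6).

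For $k\in[0:M]$, let $\gamma_k$ be the average of $H(\mathbf S_n\mid\mathbf S_{\mathcal A},\mathbf W)/L$ over $|\mathcal A|=k$ and $n\notin\mathcal A$. Averaging (6) and using Lemma 2,

$$
\sum_{i\le j}\pi_i\le(j+1)\gamma_{M-j}-\sum_{k=M-j}^M\gamma_k=\sum_{i\le j}i\,(\gamma_{M-i}-\gamma_{M-i+1}).
$$

Summation by parts gives $\sum_j\pi_j/j\le\gamma_1-\gamma_M\le s_1$. So $p_{j,0}=\pi_j$ is feasible, and $\bar u\ge U_{\rm LP}$.

**(Lower bound in Theorem 2)** Apply Lemma 1 with $e=1$ and $\mathcal F=\mathcal T$. Fix an orbit, and let $\mathcal O^0=\psi^{-1}(0)$. For a random tuple $\mathbf Z$ indexed by $\mathcal T$ and for $\rho>0$, define

$$
J(\mathbf Z)=\sum_nH(\mathbf Z_n)-H(\mathbf Z),\qquad\Phi_\rho(\mathbf Z)=\rho H(\mathbf Z)-J(\mathbf Z).
$$

Let $\mathbf S$ maximize $\Phi_\rho$ over all laws on $\mathcal O^0$, and choose it with the largest entropy among the maximizers. Independently, let $\mathbf Q=Q(\boldsymbol\Delta)$ maximize $\Phi_\rho$ over all laws of $\boldsymbol\Delta$, uniform or not. We claim that

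$$
H(\boldsymbol\Delta)\le J(\mathbf S).\tag{7}
$$

Fix $m\in\mathcal T$, and let $\tilde{\mathbf S}=g_{\boldsymbol\Delta}^{\{m\}}\mathbf S$. For $n\in\mathcal T$, let $\mathbf S'=(g_{\boldsymbol\Delta}^{\{n\}})^{-1}\tilde{\mathbf S}$, which lies in $\mathcal O^0$. Each $\mathbf S'_i$ is the image of $\mathbf S_i$ under a permutation determined by $\mathbf Q_i$. Hence

$$
H(\mathbf S'_i)=H(\mathbf S_i)+I(\mathbf S'_i;\mathbf Q_i),\qquad H(\mathbf S')=H(\mathbf S)+I(\mathbf S';\mathbf Q).
$$

It follows that

$$
\Phi_\rho(\mathbf S')-\Phi_\rho(\mathbf S)\ge(1+\rho)I(\mathbf S';\mathbf Q)-\sum_iI(\mathbf S';\mathbf Q_i)\ge0.
$$

The last inequality holds because the middle expression is $\Phi_\rho(\mathbf Q)$ minus the average of $\Phi_\rho$ over the conditional laws of $\mathbf Q$ given $\mathbf S'$.

So $\mathbf S'$ is also a maximizer, and the choice of $\mathbf S$ forces $I(\mathbf S';\mathbf Q)=0$. Since $\tilde{\mathbf S}_n=\mathbf S_n'$, we obtain $H(\tilde{\mathbf S}_n)=H(\mathbf S_n)$ for every $n$. Also $\psi(\tilde{\mathbf S})=\boldsymbol\Delta$, so

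$$
H(\boldsymbol\Delta)+H(\mathbf S)=H(\tilde{\mathbf S})\le\sum_nH(\mathbf S_n).
$$

This proves (7).

Now let $\rho$ vary. Put $v(\rho)=\Phi_\rho(\mathbf Q)$ and $\mu(\rho)=\Phi_\rho(\mathbf S)/\rho$ for the respective maximizers. These are maxima of affine functions of $\rho$ and of $-1/\rho$, respectively, with bounded slopes. So they are locally Lipschitz, and almost everywhere

$$
v'(\rho)=H(\boldsymbol\Delta),\qquad\mu'(\rho)=J(\mathbf S)/\rho^2.
$$

We have $v(0^+)=0$ and $0\le\mu\le\log|\mathcal O^0|$. Let $u=\sum_{n\in\mathcal T}u_n$, which is at least $1$. Constant and uniform increments show that $v(\rho)\ge L(\rho+1-u)^+$. By (7) and Tonelli's theorem,

$$
\log|\mathcal O^0|\ge\int_0^\infty\frac{v'(\rho)}{\rho^2}\,d\rho=\int_0^\infty\frac{2v(\rho)}{\rho^3}\,d\rho\ge\frac L{u-1}.
$$

In particular, $u>1$. Finally, $q^L|\mathcal O^0|=|\mathcal O|\le\prod_n|\mathcal O_n|$. Averaging over orbits gives $\sum_{n\in\mathcal T}s_n\ge1+1/(u-1)$, which is (1). If these $M$ capacities equal $1/K_c$, it gives $u/M\ge1/(M-K_c)$. ∎

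## V. Achievability Proof of Theorems 1 and 2

We work over a sufficiently large extension $\mathbb F$ of $\mathbb F_q$. This multiplies all lengths by the same factor and preserves addition. Server $n$ is assigned a point $x_n\ne0$, with these points distinct, and $P_{\mathcal A}(x)=\prod_{n\in\mathcal A}(x-x_n)$. We begin with an example of the code for Theorem 2.

### A. Motivating Example

Take $N=6$, $R_r=5$, $d=1$, $X=0$, and all capacities equal to $2/5$. Here $U_{\rm LP}=13/30$, and we attain $2/5$.

For a constant $\lambda\ne0$, call a pair of polynomials

$$
c_0+c_1x+\lambda c_2x^2,\qquad c_2+c_3x+c_4x^2+\lambda c_0x^3
$$

a *chain*. A chain has five free coefficients and costs two symbols per server. It plays the role of a Reed–Solomon code of dimension $5/2$.

*1) Construction of the Storage.* The message consists of two row vectors $\mathbf W_0,\mathbf W_1\in\mathbb F^5$, with coordinates $0,\dots,4$. Let $\mathbf Z$ be the cyclic shift $\mathbf e_j\mapsto\mathbf e_{j+1}$, and assume $x_n^5\neq1$. Let $\mathbf A$ have rows $\mathbf e_0,\mathbf e_2$, and let $\mathbf B$ have columns $\mathbf e_1^{\mathsf T},\mathbf e_3^{\mathsf T}$. With two noise chains $(z_{0,r},z_{1,r})$, $r=0,1$, Server $n$ stores the four symbols

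$$
x_n\mathbf W_i(x_n\mathbf I-\mathbf Z)^{-1}\mathbf B+\big(z_{i,0}(x_n),z_{i,1}(x_n)\big),\qquad i=0,1.
$$

*2) Execution of the Read Operation.* These symbols determine the values at $x_n$ of

$$
\begin{aligned}
F_{i,0}&=x^3z_{i,0}-z_{i,1}+W_{i,4}x+W_{i,0}x^2+W_{i,1}x^3,\\
F_{i,1}&=x^2z_{i,1}-z_{i,0}+W_{i,2}x+W_{i,3}x^2.
\end{aligned}
$$

A set $\mathcal R$ of five servers determines the quartic $F_{0,1}$. This reveals the two end coefficients of the sextic $F_{1,0}$, which is then determined too. The quintics $F_{0,0}$ and $F_{1,1}$ share their end coefficients in the same way, and they are determined if $\lambda^2P_{\mathcal R}(0)^2\ne1$. The four polynomials give the message.

*3) Execution of the Update Operation.* The user finds two chains $(v_{0,r},v_{1,r})$ such that

$$
v_{i,0}+x^2v_{i,1}\equiv\sum_j\Delta_{i,j}x^j\pmod{x^5-1},\qquad i=0,1.
$$

These ten equations have a unique solution if $\lambda^2\ne1$. Each server is sent its four evaluations. Let $\mathbf E(x)=x\mathbf A(x\mathbf I-\mathbf Z)^{-1}\mathbf B$. If Server $m$ drops out, Server $n$ adds

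$$
\big(v_{i,0}(x_n),v_{i,1}(x_n)\big)\big(\mathbf E(x_n)-\mathbf E(x_m)\big)
$$

to its $i$-th pair of symbols. This vanishes at $n=m$. Because $\mathbf{AB}=\mathbf0$, it also preserves the form of the storage, as identity (10) below shows.

### B. General Scheme for Theorem 1

Layer $(k,r)$ is the ACSA-RW write of [3] without privacy, run on Servers $[r+1:N]$. Let $b=M-k-r$, and choose distinct points $f_{i,c}$ for $i\in[b]$ and $c\in[k]$, different from all the $x_n$.

*1) Construction of the Storage.* The message is a $b\times k$ matrix. For each $i\in[b]$, Server $n$ stores

$$
\sum_{c\in[k]}\frac{W_{i,c}}{x_n-f_{i,c}}+z_i(x_n),\qquad\deg z_i<R_r-r-k.
$$

*2) Execution of the Read Operation.* Clearing denominators gives a polynomial of degree less than $R_r-r$. Every set of $R_r$ servers contains enough participating servers to interpolate it. Its values at the $f_{i,c}$ give the message.

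*3) Execution of the Update Operation.* For each $c\in[k]$, the user draws a uniform polynomial $v_c$ of degree less than $b+X$, subject to $v_c(f_{i,c})=\Delta_{i,c}$ for all $i$. It sends $(v_c(x_n))_c$ to Server $n$. Any $X$ uploads are uniform given the increment.

If the dropout set is $\mathcal D$, Server $n$ adds to its $i$-th symbol

$$
\sum_{c\in[k]}\frac{v_c(x_n)P_{\mathcal D}(x_n)}{(x_n-f_{i,c})P_{\mathcal D}(f_{i,c})}.
$$

This vanishes for $n\in\mathcal D$. As a function of $x_n$, it has residues $\Delta_{i,c}$ and a polynomial part of degree at most $b+X+d-2=R_r-r-k-1$. So the update is correct.

The normalized storage is $1/k$ and the load is $1/b$. If the linear program is feasible, it has a rational optimal point. Splitting the message accordingly proves $U^*\le U_{\rm LP}$. ∎

### C. General Scheme for Theorem 2

Let $d=1$, and write $K_c=\ell/b$ and $M-K_c=\ell/a$ with positive integers $a,b,\ell$. The hypothesis $K_c(M-K_c)\ge M$ says exactly that $a+b\le\ell$. Define

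$$
\kappa=R_r-\ell/b=X+\ell/a,\qquad k_i=\lfloor(i+1)\kappa\rfloor-\lfloor i\kappa\rfloor\ge1.
$$

Choose a positive integer $\tau$ with $\tau\kappa\in\mathbb Z$. A *chain* is a tuple of polynomials $(v_i)_{i\in\mathbb Z_\tau}$ such that

$$
\deg v_i\le k_i,\qquad[x^{k_i}]v_i=\lambda v_{i+1}(0).
$$

Chains form a space $\mathcal V$ of dimension $\tau\kappa$. We write an element of $\mathcal V^a$ as row vectors $\mathbf v_i(x)=\sum_j\mathbf v_{i}^{(j)}x^j$ with entries $v_{i,r}$, and similarly for $\mathcal V^b$.

The following lemma replaces the fact that a polynomial with too many roots is zero.

**Lemma 4.** Let integers $c_h$ and polynomials $y_h$, for $h\in\mathbb Z$, be periodic with period $p$. Suppose that every block of consecutive $c_h$ sums to $-1$, $0$ or $1$, and that

$$
\deg y_h\le c_h,\qquad[x^{c_h}]y_h=\zeta y_{h+1}(0),
$$

where $\zeta\ne0$ and $\zeta^p\ne1$. Then every $y_h$ is zero.

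*Proof.* If $c_h=0$, then $y_h(0)=\zeta y_{h+1}(0)$. If $c_h=-1$, then $y_h(0)=y_{h+1}(0)=0$. If all the $c_h$ vanish, going once around the period shows that all constant terms vanish. Otherwise the nonzero $c_h$ alternate in sign. Every constant term is then linked through a run of zeros to an index with $c_h=-1$, and again vanishes. The top coefficients vanish with the constant terms, and all degrees are at most one. ∎

We will use the fact that any $h$ consecutive differences of the sequence $\lfloor i\alpha\rfloor$ sum to within less than $1$ of $h\alpha$.

*1) Construction of the Storage.* Let $\mathbf Z$ be the $\ell\times\ell$ cyclic shift, and take $x_n^\ell\ne1$. We will choose $\lambda$, $\mathbf A\in\mathbb F^{a\times\ell}$ and $\mathbf B\in\mathbb F^{\ell\times b}$ with $\mathbf{AB}=\mathbf0$. The message consists of rows $\mathbf W_i\in\mathbb F^\ell$ for $i\in\mathbb Z_\tau$. With noise $\mathbf z\in\mathcal V^b$, Server $n$ stores

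$$
\mathbf S_{n,i}=x_n\mathbf W_i(x_n\mathbf I-\mathbf Z)^{-1}\mathbf B+\mathbf z_i(x_n),\qquad i\in\mathbb Z_\tau.\tag{8}
$$

The normalized storage is $b/\ell=1/K_c$.

*2) Execution of the Read Operation.* For $|\mathcal R|=R_r$, the linear map $(\mathbf W,\mathbf z)\mapsto\mathbf S_{\mathcal R}$ is square, because $\tau\ell+\tau\kappa b=\tau bR_r$. We show that its determinant is a nonzero polynomial in $(\lambda,\mathbf B)$.

Let $\mathbf B$ select the coordinates $\beta_r=\lfloor r\ell/b\rfloor$, and put $m_r=\beta_r-\beta_{r-1}\ge1$. Indices $r$ are taken modulo $b$, and coordinates modulo $\ell$. The vector $\boldsymbol\xi=x\mathbf W_i(x\mathbf I-\mathbf Z)^{-1}$ satisfies $x\xi_j-\xi_{j-1}=xW_{i,j}$. Telescoping shows that the polynomial

$$
F_{i,r}=x^{m_r}z_{i,r}-z_{i,r-1}+\sum_{h=1}^{m_r}W_{i,\beta_{r-1}+h}\,x^h
$$

takes the value $x_n^{m_r}S_{n,i,r}-S_{n,i,r-1}$ at $x_n$.

Suppose $\mathbf S_{\mathcal R}=\mathbf0$. Then $F_{i,r}=P_{\mathcal R}\,y_{i,r}$ with $\deg y_{i,r}\le k_i+m_r-R_r$. Moreover,

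$$
[x^{k_i+m_r}]F_{i,r}=[x^{k_i}]z_{i,r}=\lambda z_{i+1,r}(0)=-\lambda F_{i+1,r+1}(0).
$$

Consider the sequence $h\mapsto y_{i+h,r+h}$. A block of its degree bounds sums to an integer of absolute value less than $2$, since $\kappa+\ell/b=R_r$. So Lemma 4 applies with $\zeta=-\lambda P_{\mathcal R}(0)$ and $p=\tau b$. For all but finitely many $\lambda$, every $F_{i,r}$ is zero.

The constant terms now give $z_{i,r}(0)=0$ for all $i,r$. If $\mathbf z_i\ne\mathbf0$, take an entry $z_{i,r}$ of largest degree. That degree is at least one, so the leading term of $x^{m_r}z_{i,r}$ cannot cancel in $F_{i,r}$. Hence $\mathbf z=\mathbf0$, and then $\mathbf W=\mathbf0$.

*3) Execution of the Update Operation.* The user draws $\mathbf v\in\mathcal V^a$ uniformly, subject to

$$
\sum_j\mathbf v_i^{(j)}\mathbf A\mathbf Z^j=\boldsymbol\Delta_i,\qquad i\in\mathbb Z_\tau.\tag{9}
$$

It sends $\mathbf Q_n=(\mathbf v_i(x_n))_i$ to Server $n$. The load is at most $a/\ell=1/(M-K_c)$.

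Let $\mathbf E(x)=x\mathbf A(x\mathbf I-\mathbf Z)^{-1}\mathbf B$. If Server $m$ drops out, Server $n$ adds $\mathbf v_i(x_n)(\mathbf E(x_n)-\mathbf E(x_m))$ to $\mathbf S_{n,i}$, and this is zero for $n=m$. If no server drops out, the term $\mathbf E(x_m)$ is omitted.

Dividing $x^j\mathbf I-\mathbf Z^j$ by $x\mathbf I-\mathbf Z$ gives

$$
\mathbf v_i(x)\mathbf E(x)=x\boldsymbol\Delta_i(x\mathbf I-\mathbf Z)^{-1}\mathbf B+\sum_j\sum_{h=1}^jx^h\,\mathbf v_i^{(j)}\mathbf A\mathbf Z^{j-h}\mathbf B.\tag{10}
$$

The double sum has degree at most $k_i$ and no constant term. Its coefficient of $x^{k_i}$ is $\mathbf v_i^{(k_i)}\mathbf{AB}=\mathbf0$. These sums therefore form an element of $\mathcal V^b$, as does $(\mathbf v_i(x)\mathbf E(x_m))_i$. So the storage retains the form (8), with message $\mathbf W+\boldsymbol\Delta$.

It remains to show that (9) is solvable and that the upload is secure. Both follow if $\mathbf v\mapsto(\boldsymbol\Delta,\mathbf Q_{\mathcal X})$ is bijective whenever $|\mathcal X|=X$. This map is square, because $\tau\kappa a=\tau\ell+\tau aX$. We show that its determinant is a nonzero polynomial in $(\lambda,\mathbf A)$.

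Let $\mathbf A$ have rows $\mathbf e_{\alpha_r}$ with $\alpha_r=\lfloor r\ell/a\rfloor$, and now put $m_r=\alpha_{r+1}-\alpha_r\ge1$, with $r$ modulo $a$. Identify $\mathbb F^\ell$ with $\mathbb F[x]/(x^\ell-1)$, so that $\boldsymbol\Delta_i=\sum_rx^{\alpha_r}v_{i,r}$. For $\mathbf v$ in the kernel, $v_{i,r}=P_{\mathcal X}\,\tilde v_{i,r}$ with $\deg\tilde v_{i,r}\le k_i-X$. Since $P_{\mathcal X}$ is coprime to $x^\ell-1$,

$$
\sum_rx^{\alpha_r}\tilde v_{i,r}\equiv0\pmod{x^\ell-1}.
$$

Replacing a term $cx^{m_r+j}$ of $\tilde v_{i,r}$ by a term $cx^j$ of $\tilde v_{i,r+1}$ preserves this congruence. Repeat this until entry $r$ has degree below $m_r$, for every $r$. The remaining terms contribute distinct exponents in $[0:\ell-1]$, so they vanish. Collecting the moved terms gives

$$
\tilde v_{i,r}=x^{m_r}y_{i,r}-y_{i,r-1},\qquad\deg y_{i,r}\le k_i-X-m_r.
$$

The chain condition becomes

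$$
[x^{k_i-X-m_r}]y_{i,r}=-\lambda P_{\mathcal X}(0)\,y_{i+1,r-1}(0).
$$

Since $\kappa=X+\ell/a$, Lemma 4 applies to $h\mapsto y_{i+h,r-h}$ with $p=\tau a$. Thus $\mathbf v=\mathbf0$ for all but finitely many $\lambda$.

*4) Choice of the Parameters.* Let $\mathbf A$ consist of the first $a$ rows of an invertible $\ell\times\ell$ matrix $\mathbf T$, and let $\mathbf B$ consist of the last $b$ columns of $\mathbf T^{-1}$. Since $a+b\le\ell$, we have $\mathbf{AB}=\mathbf0$.

Every full-rank $\mathbf A$ arises from some $\mathbf T$, and so does every full-rank $\mathbf B$. Hence each of the finitely many determinants above is a nonzero rational function of $(\lambda,\mathbf T)$. Over a large enough field, one choice makes them all nonzero. This proves Theorem 2. ∎

## VI. Conclusion

We studied RDCDS when the dropouts are known to the servers but not to the user. Among finite-state, time-invariant schemes, we found the minimum per-server upload for arbitrary capacities when $d\ge\min(S,M-1)$, and for equal capacities when $d\ge2$. For one dropout and equal capacities, we found it on the range $K_c(M-K_c)\ge M$, where the tradeoff is a hyperbola, and at every integer $K_c<M$.

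The characterization is not complete. In the setting of [1], we have only bounds in general when $d<S\le M$ and $d<M-1$. The same is true when $d=1$ and $K_c$ is a non-integer outside the range above. We have not optimized the download cost of the new schemes.
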